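# OFFLINE POLICY LEARNING FROM FEWER OUTCOMES THAN DECISIONS: RECOMBINATION AND THE SQUARE-ROOT PRICE OF LOGGING MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study offline policy learning when each episode carries one bounded outcome and the log holds far fewer episodes than the horizon $H$. Existing tabular guarantees for history-dependent logging need more episodes than there are reward parameters. We show that this is unnecessary when every reachable state–action pair is logged with probability at least $p$. With deterministic transitions, a quadratic program recombines the logged trajectories using signed weights. For small $\varepsilon$, it comes within $\varepsilon$ of any policy with outcome coverage $C$ and value in $[0,1]$ from $O(C^2\log(H/p)/(p\varepsilon^4))$ episodes. It knows neither the logger nor the dynamics, and it assumes no sparsity or norm bound on the reward. This rate is minimax optimal up to logarithmic factors. In the same setting, evaluating the policy or certifying any improvement can require $\Omega(\sqrt H)$ episodes.

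For known random transitions with $D$ degrees of freedom and fixed $p$, we prove that the minimax sample complexity at long horizons is $\widetilde\Theta(C^2/\varepsilon^4+C\sqrt D/\varepsilon^2)$, attained by a linear program. The second term disappears if the logger is Markov or known. At fixed coverage, exploration and accuracy, learning thus takes $\Theta(\log H)$ episodes in deterministic environments, and $\widetilde\Theta(\sqrt H)$ episodes when an unknown logger can remember random transitions.

## 1 INTRODUCTION

Outcome-only logs are often wide and short. A compiler configuration or a delivery plan consists of many decisions, it earns one score, and few such scores are collected. The learner sees $n$ episodes $(\tau_i,Y_i)$ with

$$\mathbb E[Y_i\mid\tau_i]=\langle\phi(\tau_i),r\rangle,$$

where $\phi(\tau)\in\{0,1\}^d$ marks the stage-indexed state–action pairs on $\tau$. The dimension $d$ is at least the horizon $H$.

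Anonymous (2027) analyzes this model for loggers that may use the whole history of an episode. That work identifies a coverage coefficient $\mathcal C_{\rm out}$ and shows that about $(\sigma^2+H)d\,\mathcal C_{\rm out}/\varepsilon^2$ episodes suffice at noise level $\sigma$, with a matching worst-case lower bound. It also exhibits one family, padded with exactly neutral decisions, on which $d$ disappears. It asks whether an ambient cost returns when neutrality is only approximate.

We determine what can be learned when $n\ll H$, for arbitrary rewards and arbitrary logging memory. The obstacle is that memory turns the earlier part of an episode into a high-dimensional confounder for later actions. If this confounder consists of actions, the learner need not remove it, because it can reproduce it. If it consists of random transitions, it must be removed, and pairs of episodes suffice to do so.

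**Contributions.**

- **Learning from logarithmically many episodes.** Under deterministic transitions, a polynomial-time learner competes with every covered policy at a cost logarithmic in $d$ (Theorem 3.1).
- **Learning without evaluation.** Estimating that policy's value, or certifying any gain over the logger, can take exponentially more episodes (Proposition 3.2).
- **Random transitions and memory.** For general known dynamics, the dimension enters only through a square root (Theorem 4.1). Markov loggers and known loggers avoid even this cost (Proposition 4.2).
- **Minimax limits.** One construction shows that both the $\varepsilon^{-4}$ rate and the square-root term are necessary, even when an optimal policy is covered (Theorem 5.1).

**Relation to prior work.** Guarantees for Markov logging (Jia et al., 2025; Ren and Xie, 2026) pay for the log-cardinality of a reward class, which is of order $d$ in the tabular case. The guarantee of Anonymous (2027) allows memory and also pays for $d$. We add two assumptions to that model: bounded outcomes and a floor on the one-step marginals. Neither restricts how the logger couples its decisions over time. Appendix A credits the tools we use.

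Table 1: Episodes needed as $H\to\infty$, with all other parameters fixed.

| Work | transitions | logger | episodes |
|---|---|---|---|
| Anonymous (2027), no floor | known | unknown, with memory | $O(H^2)$ |
| This paper | deterministic | unknown, with memory | $\Theta(\log H)$ |
| This paper | known, random | Markov, or known | $O(\log H)$ |
| This paper | known, random | unknown, with memory | $\Omega(\sqrt H)$ and $O(\sqrt H\log H)$ |

## 2 OUTCOME-ONLY MODEL AND COVERAGE

Consider a finite MDP with horizon $H$, initial law $\rho$ and transition kernels $P_h$. The index $j=(h,s,a)$ ranges over the $d$ triples that some policy reaches with positive probability. The reward is any $r\in\mathbb R^d$, and the return is $G(\tau)=\langle\phi(\tau),r\rangle$. A policy has occupancy $d^\pi=\mathbb E_\pi\phi$ and value $V^\pi=\langle d^\pi,r\rangle$. We write $V^\star$ for the optimal value and $\mathcal K$ for the occupancy polytope.

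The $n$ episodes are independent. They are generated by a logger $\mu$ whose actions may depend on the entire within-episode history. Unless stated otherwise, $\mu$ is unknown.

**Assumption 1 (Bounded outcomes).** $Y\in[0,1]$ and $\mathbb E[Y\mid\tau]=G(\tau)$.

This constrains only trajectories that the logger can produce. Other returns may be arbitrarily large or negative. Rewards may be signed, since adding a known constant at each step changes nothing.

**Assumption 2 (Marginal floor).** $d_j^\mu\ge p$ for every $j$.

In particular $d\le H/p$. The floor concerns marginals only: given its history, the logger may be deterministic, and most policy values may be unidentified.

Following Anonymous (2027), let $\mathcal C_{\rm out}(\pi)$ be the smallest $C$ such that

$$(\mathbb E_\pi F)^2\le C\,\mathbb E_\mu F^2\qquad\text{for every additive }F=\langle\phi,u\rangle.\tag{1}$$

Proposition 2.1 of that paper states that, when this coefficient is finite,

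$$\mathcal C_{\rm out}(\pi)=\min\{\mathbb E_\mu g^2:\ \mathbb E_\mu[g\phi]=d^\pi\}.\tag{2}$$

By Cauchy–Schwarz, allowing $g$ to depend on the logger's internal randomness does not lower the minimum.

The coefficient need not grow with $H$. If a fraction $\alpha$ of the episodes follow $\pi$, as in a mixture of expert and exploratory data, then $\mathcal C_{\rm out}(\pi)\le1/\alpha$. Under deterministic transitions, the same bound holds for the policy that replays the best $\alpha$-fraction of any logger's trajectory distribution.

We measure the randomness of the environment through the innovations

$$\omega_0=\mathbf e_{s_1}-\rho,\qquad \omega_h=\mathbf e_{s_{h+1}}-P_h(\cdot\mid s_h,a_h),\quad 1\le h<H.$$

Every coordinate of $\omega=(\omega_h)_h$ is an additive functional with mean zero under every policy. The innovations are martingale differences, so $\Gamma=\mathbb E_\mu[\omega\omega^\top]$ is block diagonal. For $h\ge1$ its blocks are

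$$\Gamma_h=\sum_{s,a}d^\mu_{(h,s,a)}\operatorname{Cov}(\mathbf e_{s_{h+1}}\mid s_h=s,a_h=a).\tag{3}$$

We call $D=\operatorname{rank}\Gamma\le d$ the *transition rank*. Under Assumption 2 it depends only on the environment. It is zero exactly when the initial state and all transitions are deterministic.

Throughout, $\mathbb P_n$ is the average over the log, $\delta\in(0,1)$ is a confidence level, and $L=\log(14d/\delta)$. The symbols $c_0$ and $c_1$ denote a sufficiently small and a sufficiently large universal constant.

## 3 LEARNING WITHOUT EVALUATION UNDER DETERMINISTIC TRANSITIONS

When $D=0$, every logged feature vector satisfies the flow equations of $\mathcal K$, and so does every affine combination of these vectors. Such a combination is an occupancy whenever its coordinates are nonnegative, even if some of its weights are negative.

**Signed recombination (Algorithm 1).** Given the log and $\lambda>0$:

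1. Form the weight set $\mathcal W=\{w\in\mathbb R^n:\ \mathbb P_nw=1,\ \mathbb P_n[w\phi]\ge0\}$.
2. Find the $\hat w\in\mathcal W$ that maximizes $\mathbb P_n[wY]-\frac\lambda2\mathbb P_n[w^2]$.
3. Put $\hat x=\mathbb P_n[\hat w\phi]$ and return $\hat\pi_h(a\mid s)\propto\hat x_{(h,s,a)}$.

This is a convex quadratic program in $n$ variables. Its output has occupancy $\hat x$ and value $\mathbb P_n[\hat wG]$.

**Theorem 3.1 (Recombination competes with every covered policy).** *Suppose Assumptions 1–2 hold and $D=0$. Put $\eta=\sqrt{L/(np)}$, and assume $np\ge8L$ and $2\eta\le\lambda\le1$. Fix a policy $\pi$ with $V^\pi\ge0$ and $\mathcal C_{\rm out}(\pi)\le C$. With probability at least $1-\delta$,*

$$V^\pi-V^{\hat\pi}\le\lambda C+(V^\pi+2)\left(\frac{2\eta}\lambda+\frac9p\sqrt{\frac{CL}n}\right).\tag{4}$$

*In particular, let $V^\pi\le1$, $\varepsilon\le1$ and $\lambda=\varepsilon/(3C)$. Then the right side is at most $\varepsilon$ once*

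$$n\ge c_1L\left(\frac{C^2}{p\,\varepsilon^4}+\frac C{p^2\varepsilon^2}\right).$$

The first term dominates when $\varepsilon^2\le Cp$. The comparator need not be optimal, and neither $\|r\|$ nor $V^\star$ appears.

**Proof idea.** The multipliers of the program define a fitted return $v-\langle\phi,\nu\rangle$ with $\nu\ge0$. Nonnegativity and the floor bound $\|\nu\|_1$ in terms of $v$, so this fit correlates only weakly with the noise. The fit may be very poor. However, the weights are proportional to its residuals, so unexplained signal raises the learner's true value. This gain offsets whatever the comparator earns from the same signal. The proof is in Appendix B.

The next result shows that the guarantee does not come from estimating values.

**Proposition 3.2 (Evaluation and certification are exponentially harder).** *For every $H\ge2$ there is a family of single-state, two-action instances with $p=1/2$ and $V^\mu=1/2$, and one policy $\pi$ with $\mathcal C_{\rm out}(\pi)\le4$ on all of them, with the following properties whenever $n\le\sqrt{(H-1)/5}$.*

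*(a) Every estimator of $V^\pi$ errs by at least $1/8$, with probability at least $0.45$, on some member.*

*(b) Suppose a procedure returns $(\hat\pi,\underline V)$, and $\underline V\le V^{\hat\pi}$ with probability at least $0.9$ on every member. Then on some member with $V^\pi=5/8$, it returns $\underline V\le1/2$ with probability at least $0.8$.*

On those members Algorithm 1 attains value at least $5/8-\varepsilon$ from $O(\varepsilon^{-4}\log H)$ episodes.

## 4 RANDOM TRANSITIONS AND LOGGING MEMORY

Recombination can credit a policy with lucky transitions that it cannot reproduce. To separate luck from decisions, let $\nu^\star_{(h,s,a)}=V^\star_h(s)-Q^\star_h(s,a)\ge0$ be the optimality gaps. Telescoping the Bellman equation gives

$$G=V^\star-\langle\phi,\nu^\star\rangle+\sum_{h=0}^{H-1}\langle\omega_h,V^\star_{h+1}\rangle.\tag{5}$$

Let $\Lambda\ge\max\{1,V^\star\}$ be known. If an optimal policy has $\mathcal C_{\rm out}\le C$, then $\Lambda=\sqrt C$ is valid by (1). Put $\psi=(1,\phi)$, and for $f,f'\in\{\psi_j\}_j\cup\{Y\}$ define

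$$B(f,f')=\mathbb E_\mu[ff']-\mathbb E_\mu[f\omega]^\top\Gamma^\dagger\,\mathbb E_\mu[f'\omega].$$

This is their inner product after the innovations have been regressed out. Write $\mathsf B_{jk}=B(\psi_j,\psi_k)$ and $\mathsf b_j=B(\psi_j,Y)$.

**Luck-corrected pessimism (Algorithm 2).** Put $R=2\Lambda/p$ and

$$\zeta=c_1\left(\sqrt{\frac L{np}}+\frac{L\sqrt D}n\right).$$

1. Estimate $d^\mu$ by the frequencies in half of the log, and substitute into (3) to obtain $\hat\Gamma$. The initial block is known.
2. Split the other half into $\lceil16L\rceil$ pairs of equal batches. On a pair with averages $\mathbb P',\mathbb P''$, compute $\mathbb P'[ff']-\mathbb P'[f\omega]^\top\hat\Gamma^\dagger\,\mathbb P''[f'\omega]$. Take medians over the pairs to obtain $\hat{\mathsf B}$ and $\hat{\mathsf b}$.
3. Form $\mathcal U=\{u:\|u\|_1\le R,\ \|\hat{\mathsf B}u-\hat{\mathsf b}\|_\infty\le2R\zeta\}$. Return a policy whose occupancy maximizes $\min_{u\in\mathcal U}\langle(1,x),u\rangle$ over $x\in\mathcal K$. If $\mathcal U$ is empty, return any policy.

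Dualizing the inner minimum turns the last step into one linear program of polynomial size.

**Theorem 4.1 (Square-root dependence on the transition rank).** *Suppose Assumptions 1–2 hold, the dynamics are known, and $np\ge c_1L$. With probability at least $1-\delta$, Algorithm 2 satisfies, simultaneously for all $\pi$,*

$$V^\pi-V^{\hat\pi}\le\frac{6\Lambda}p\sqrt{\mathcal C_{\rm out}(\pi)\,\zeta}.\tag{6}$$

**Proof idea.** Values depend only on $(V^\star,-\nu^\star)$, whose $\ell_1$ norm does not grow with $H$. The luck term has $D$ free parameters and cannot be fitted when $n\ll D$. Only its inner products with the features are needed, and the $n^2$ pairs of episodes estimate these. The proof is in Appendix C.

The term $\sqrt D/n$ arises only when the logger both has memory and is unknown.

**Proposition 4.2 (Known or memoryless loggers).** *Suppose Assumption 1 holds and the dynamics are known. In each case below, a polynomial-time learner has the stated guarantee with probability at least $1-\delta$.*

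*(a) Suppose $\mathbb E_\mu[\phi\phi^\top]$ is known and $n\ge c_1L$. Choose any $p\in(0,1]$; Assumption 2 is not required. Then (6) holds with $\zeta=c_1\sqrt{L/n}$ for every $\pi$ that uses only triples with $d^\mu_j\ge p$.*

*(b) Suppose $\mu$ is Markov, Assumption 2 holds, and $np^5\ge c_1L$. Then for every $\pi$,*

$$V^\pi-V^{\hat\pi}\le c_1\sqrt{\mathcal C_{\rm out}(\pi)}\,\big(L/(np^5)\big)^{1/4}.$$

Suppose the environment is deterministic and a deterministic optimal policy has $\mathcal C_{\rm out}\le C$. Applying (1) to $F=\phi_j$ shows that each triple it uses has $d_j^\mu\ge1/C$. Part (a) then needs $O(C^8L/\varepsilon^4)$ outcomes, with no exploration assumption. The numbers of states, actions and steps enter only through $L$.

## 5 LOWER BOUNDS AND MINIMAX RATES

Consider all instances that satisfy Assumptions 1–2 and have horizon $H$, transition rank at most $D$, optimal value $V^\star\le1$, and an optimal policy with $\mathcal C_{\rm out}\le C$. Let $\mathfrak N$ be the least $n$ for which some learner, given the dynamics, is $\varepsilon$-optimal with probability at least $0.9$ on every such instance.

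**Theorem 5.1 (Lower bounds).** *Let $C\ge100$, $p\le1/144$, $\varepsilon\le c_0\min\{1,\sqrt{Cp}\}$ and $H\ge D+C/\varepsilon^2$. Put*

$$N_0=\frac{C^2}{p\,\varepsilon^4\log(C/\varepsilon)}.$$

*Then $\mathfrak N=\Omega\big(N_0+\sqrt{DN_0}\big)$ with a universal constant. Moreover, $\mathfrak N\ge\log_2(H-1)$.*

**Proof idea.** The environment forces every trajectory to pay at least one toll in each block of steps, and the learner must find cheap tolls. One logging mode pays many tolls per episode and so covers an optimal policy, although each toll has little effect on the outcome. This gives $N_0$. We then prepend a random clock whose stopping time shifts the outcome. The logger remembers this time and biases its actions so as to cancel the signal exactly. Only episodes that share a stopping time remain informative, and there are about $n^2/D$ of them. The proof is in Appendix D.

**Corollary 5.2 (Minimax sample complexity).** *Assume the conditions of Theorem 5.1, and let $\widetilde\Theta$ hide powers of $\log(H/p)$.*

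*(a) If $D=0$, then $\mathfrak N=\widetilde\Theta\big(C^2/(p\varepsilon^4)\big)$.*

*(b) For fixed $p$ and every $D$,*

$$\mathfrak N=\widetilde\Theta\left(\frac{C^2}{\varepsilon^4}+\frac{C\sqrt D}{\varepsilon^2}\right).$$

*(c) For fixed $C,p,\varepsilon$, the sample complexity is $\Theta(\log H)$ over deterministic environments. Over all environments it is $\Omega(\sqrt H)$ and $O(\sqrt H\log H)$.*

*Polynomial-time learners attain all the upper bounds.*

*Proof.* Combine Theorem 5.1 with Theorem 3.1, and with Theorem 4.1 at $\Lambda=1$. For the last claim in (c), use $D=\lfloor H/2\rfloor$ in the lower bound and $D\le H/p$ in the upper bound. □

## 6 DISCUSSION AND LIMITATIONS

With bounded outcomes and a marginal floor, the number of reward parameters no longer governs policy learning. In deterministic environments, additional decisions cost only a logarithm at long horizons, whether they are neutral, nearly neutral, or strongly confounded with one another. Random transitions that an unknown logger can remember cost a square root. The dimension-dependent lower bounds of Anonymous (2027) are consistent with these results: at fixed coverage and growing dimension, their hard states have vanishing logging probability.

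**Limitations.** Exact additivity is essential, since recombination can produce trajectories unlike any in the log. Under random transitions we assume known dynamics, and our upper and lower bounds have different polynomial dependence on $1/p$. Our tractable bounds trade dimension for a slower rate in $\varepsilon$. They do not settle whether the $\sqrt{\log|\Pi|/n}$ rate for a finite policy class is tractable (Anonymous, 2027, Remark D.8). We report no experiments.

## A RELATED WORK

**Few episodes and long horizons.** Hao et al. (2021) obtain logarithmic dimension dependence by assuming sparsity. Ren et al. (2021) obtain nearly horizon-free rates with per-step rewards in time-homogeneous MDPs, where the number of parameters does not grow with $H$. Zhang et al. (2024) study bandits with very few samples per arm. Jajoo (2026) proves an exponential cost of history-dependent logging under partial observability, whereas our states are observed.

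**Weights and regularized pessimism.** Algorithm 1 is the dual form of

$$\max_{x\in\mathcal K}\ \min_u\ \langle x,u\rangle+\frac1{2\lambda}\mathbb P_n(Y-\langle\phi,u\rangle)^2,$$

an instance of regularized pessimism (Xie et al., 2021). The usual analysis pays for the size of the model class. Our contribution is an analysis that avoids this cost, in a regime where no useful confidence bound exists. Signed balancing weights are established tools for evaluation (Hirshberg and Wager, 2021; Li and Jiang, 2026). That a sign constraint can act as an $\ell_1$ penalty is known from nonnegative least squares (Slawski and Hein, 2013).

**Technical tools.** Identity (5) is a skill–luck decomposition in the sense of Pan and Schölkopf (2024). The set $\mathcal U$ follows the Dantzig selector (Candès and Tao, 2007), and the exponent $1/4$ is familiar from regression over $\ell_1$ balls (Raskutti et al., 2011). Removing a nuisance with a second-order statistic follows Robins et al. (2008). Zeng et al. (2024) study such rates for discrete confounders, which our clock embeds in two states. The potential in Appendix C.2 is in the spirit of energy bounds for averaging systems (Chazelle, 2011).

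We use four standard bounds for independent variables (see Boucheron et al., 2013).

- *Hoeffding.* A sum of $N$ centered variables, each confined to an interval of length one, exceeds $\sqrt{NL/2}$ in absolute value with probability at most $2e^{-L}$.
- *Bernstein.* If $\operatorname{Var}X\le v$ and $|X-\mathbb EX|\le b$, then each one-sided deviation of a mean of $n$ copies exceeds $\sqrt{2vL/n}+bL/(3n)$ with probability at most $e^{-L}$.
- *Chernoff.* In $N$ trials, the frequency of an event of probability $q$ is below $q/2$ with probability at most $e^{-Nq/8}$. Its relative error exceeds $t\le1$ with probability at most $2e^{-t^2Nq/3}$.
- *Median.* The median of $\lceil16L\rceil$ copies of an estimator is within two standard deviations of its mean, except with probability $e^{-2L}$. This follows from the inequalities of Chebyshev and Hoeffding.

## B PROOFS FOR DETERMINISTIC TRANSITIONS

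### B.1 Proof of Theorem 3.1

**Proof roadmap.** We show that Algorithm 1 competes with every feasible weight vector, and then build a feasible vector from the representer in (2).

*Step 1: concentration.* Let $\xi=Y-G$, and let $g$ attain (2). Then $\mathbb E_\mu g=1$ and $\mathbb E_\mu[gG]=V^\pi$. Put $\kappa=\sqrt{CL/n}$, and let $\tilde g$ be $g$ clipped to $[-t,t]$, where $t=C/\kappa$. We claim that with probability at least $1-\delta$, for all $j$,

$$\mathbb P_n\phi_j\ge p/2,\qquad|\mathbb P_n[\xi\phi_j]|\le\eta\,\mathbb P_n\phi_j,\qquad|\mathbb P_n\xi|\le\eta,\qquad|\mathbb P_n[\xi G]|\le\eta,\tag{7}$$

and, for all $f\in\{1,G,\phi_1,\dots,\phi_d\}$,

$$|\mathbb P_n[\tilde gf]-\mathbb E_\mu[gf]|\le3\kappa,\qquad\mathbb P_n\tilde g^2\le3C.\tag{8}$$

The first bound in (7) is Chernoff's. Given the trajectories, Hoeffding's inequality yields $|\mathbb P_n[\xi\phi_j]|\le\sqrt{L\,\mathbb P_n\phi_j/(2n)}$, which gives the second. The last two follow in the same way.

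For (8), each $f$ lies in $[0,1]$ on logged trajectories. Since $(|g|-t)_+\le g^2/(4t)$, clipping changes the mean by at most $\kappa/4$. Bernstein's inequality adds at most $(\sqrt2+2/3)\kappa$. Applied to $\tilde g^2$, whose variance is at most $t^2C$, it gives $\mathbb P_n\tilde g^2\le(1+\sqrt2+1/3)C$. The total failure probability is at most $(5d+9)e^{-L}\le\delta$.

*Step 2: the learner's value.* The program is feasible, since $w\equiv1$ lies in $\mathcal W$. Its optimality conditions give $v\in\mathbb R$ and $\nu\ge0$ such that, with $F=\langle\phi,\nu\rangle$,

$$\lambda\hat w=Y-v+F,\qquad\mathbb P_n[\hat wF]=0.$$

Averaging the first equation gives $\mathbb P_nF=\lambda+v-\mathbb P_nY$. Hence $0\le\mathbb P_nF\le v+1$, and so $|v|\le v+2$.

Put $e=G-v+F$, so that $\lambda\hat w=e+\xi$. Then

$$V^{\hat\pi}=\mathbb P_n[\hat w(e+v-F)]=v+\frac{\mathbb P_ne^2+\mathbb P_n[\xi e]}\lambda.$$

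By (7) and $\nu\ge0$,

$$|\mathbb P_n[\xi e]|\le\eta(1+|v|+\mathbb P_nF)\le2\eta(v+2).$$

With $\gamma=2\eta/\lambda\le1$, it follows that

$$V^{\hat\pi}+2\ge(1-\gamma)\left(v+2+\frac{\mathbb P_ne^2}\lambda\right).$$

Every $w\in\mathcal W$ has $\mathbb P_n[wF]\ge0$. Therefore

$$\mathbb P_n[wG]\le v+\mathbb P_n[we]\le v+\frac{\mathbb P_ne^2}\lambda+\frac\lambda4\mathbb P_nw^2.$$

Combining the last two displays eliminates the unknown fitting error:

$$V^{\hat\pi}+2\ge(1-\gamma)\left(\mathbb P_n[wG]+2-\frac\lambda4\mathbb P_nw^2\right)\qquad\text{for all }w\in\mathcal W.\tag{9}$$

*Step 3: feasible weights for the comparator.* Put $\beta=6\kappa/p$, $z=\mathbb P_n\tilde g+\beta$ and $w=(\tilde g+\beta)/z$. By (8), $1+\beta/2\le z\le1+3\beta/2$. By (7) and (8),

$$z\,\mathbb P_n[w\phi_j]\ge d_j^\pi-3\kappa+\beta p/2\ge0,$$

so $w\in\mathcal W$. Its empirical variance is at most $3C/z^2$, so $\mathbb P_nw^2\le1+3C\le4C$. Finally,

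$$\mathbb P_n[wG]+2\ge\frac{V^\pi-3\kappa+2z}z\ge\frac{V^\pi+2}z\ge(V^\pi+2)(1-3\beta/2).$$

Substituting into (9) gives $V^\pi-V^{\hat\pi}\le\lambda C+(V^\pi+2)(\gamma+3\beta/2)$, which is (4). The sample bound follows by making each of the three terms at most $\varepsilon/3$. □

### B.2 Proof of Proposition 3.2

Let $K=H-1$, and write the actions as $x_1,\dots,x_K,y\in\{\pm1\}$. Outcomes are Bernoulli. The logger draws a uniform $Z\in[K]$ and a uniform sign $\varsigma$. It plays $x_h=\varsigma$ for $h\le Z$ and $x_h=-\varsigma$ for $h>Z$.

Fix signs $U_1,\dots,U_K$ and put $U_0=-U_K$. The additive functional

$$U(x)=\frac12\sum_{h=1}^K(U_h-U_{h-1})x_h$$

equals $\varsigma U_Z$ on logged trajectories, by telescoping. In the member indexed by these signs and by $\theta\in\{\pm1\}$, let

$$\mathbb E_\mu[y\mid x]=-\frac{\theta\,U(x)}2,\qquad G=\frac12+\frac{U(x)}4+\frac{\theta y}8.$$

The family also contains a null member, in which $G\equiv1/2$ and $y$ is an independent uniform sign. In every member all marginals are uniform and $V^\mu=1/2$.

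Let $\pi$ play each $x_h$ uniformly and then play $y=1$. The weight $g=\mathbf 1\{y=1\}/\mu(y=1\mid x)$ is feasible in (2), so $\mathcal C_{\rm out}(\pi)\le4$. In the non-null members, $V^\pi=1/2+\theta/8$.

Fix $\theta$ and draw $U_1,\dots,U_K$ uniformly. With probability at least $1-n^2/(2K)\ge0.9$, the $n$ values of $Z$ are distinct. Given such a design, the values $U(x)$ are independent uniform signs. After averaging over them, $y$ is uniform, $\mathbb E[U(x)\mid x,y]=-\theta y/2$, and $\mathbb E[Y\mid x,y]=1/2$. Thus the data have exactly their null law.

The two mixtures and the null are therefore pairwise within total variation $0.1$. Part (a) follows because the values under the two mixtures differ by $1/4$. For (b), validity on the null member forces $\underline V\le1/2$ with probability at least $0.9$. The same event has probability at least $0.8$ under the mixture with $\theta=1$, and hence under one of its members. □

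## C PROOFS FOR RANDOM TRANSITIONS

### C.1 Proof of Theorem 4.1

*Step 1: population identities.* Put $u^\star=(V^\star,-\nu^\star)$. By (5), $V^\pi=\langle(1,d^\pi),u^\star\rangle$ for every policy, including the logger. Thus $p\|\nu^\star\|_1\le V^\star-V^\mu\le\Lambda$, and $\|u^\star\|_1\le R$. The difference $Y-\langle\psi,u^\star\rangle$ is a linear function of $\omega$ plus conditionally centered noise, so $\mathsf b=\mathsf Bu^\star$.

For any $u$ and $\beta$, the functional $\langle\psi,u\rangle-\beta^\top\omega$ is additive and has mean $\langle(1,d^\pi),u\rangle$ under $\pi$. Applying (1) and minimizing over $\beta$ gives

$$\langle(1,d^\pi),u\rangle^2\le\mathcal C_{\rm out}(\pi)\,u^\top\mathsf Bu.\tag{10}$$

*Step 2: entrywise estimation.* Put $t=\sqrt{6L/(np)}\le1/2$. Except with probability $2de^{-L}$, every estimated marginal has relative error at most $t$. Then $(1-t)\Gamma\preceq\hat\Gamma\preceq(1+t)\Gamma$ by (3). Condition on a first half of the log for which this holds.

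Work in the $D$-dimensional range of $\Gamma$. There $z=\Gamma^{-1/2}\omega$ has identity covariance. The matrix $W=\Gamma^{1/2}\hat\Gamma^{-1}\Gamma^{1/2}$ satisfies $\|W-I\|\le2t$ and $\|W\|\le2$.

For $f,f'\in[0,1]$, the vectors $a=\mathbb E_\mu[fz]$ and $a'=\mathbb E_\mu[f'z]$ have norm at most one, by Bessel's inequality. Their estimates $\hat a,\hat a'$ from two batches of size $m$ are independent and unbiased. Each has covariance at most $I/m$, because $f^2zz^\top\preceq zz^\top$. Write

$$\hat a^\top W\hat a'-a^\top Wa'=(\hat a-a)^\top Wa'+a^\top W(\hat a'-a')+(\hat a-a)^\top W(\hat a'-a').$$

The three terms are centered and uncorrelated. Their variances are at most $4/m$, $4/m$ and $4D/m^2$.

Each batch estimate of $B(f,f')$ thus has bias at most $2t$ and standard deviation $O(m^{-1/2}+\sqrt D/m)$, where $m=\Omega(n/L)$. Apply the median bound to the at most $(d+2)^2$ entries. With overall probability at least $1-\delta$, every entry of $\hat{\mathsf B}$ and $\hat{\mathsf b}$ is accurate to within $\zeta$.

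*Step 3: pessimism.* On this event, $\|\hat{\mathsf B}u^\star-\hat{\mathsf b}\|_\infty\le(R+1)\zeta$, so $u^\star\in\mathcal U$. Every $u\in\mathcal U$ has $\|\mathsf B(u-u^\star)\|_\infty\le4R\zeta$. Hölder's inequality then gives

$$(u-u^\star)^\top\mathsf B(u-u^\star)\le8R^2\zeta.$$

By the choice of $\hat\pi$ and by (10),

$$V^{\hat\pi}\ge\min_{u\in\mathcal U}\langle(1,d^{\hat\pi}),u\rangle\ge\min_{u\in\mathcal U}\langle(1,d^\pi),u\rangle\ge V^\pi-R\sqrt{8\,\mathcal C_{\rm out}(\pi)\zeta}.\qquad□$$

### C.2 Proof of Proposition 4.2

*(a)* Move each feature $\phi_j$ with $d^\mu_j<p$ from $\psi$ into $\omega$, and restrict $\mathcal K$ to occupancies that vanish on these features. The enlarged $\omega$ still has mean zero under every remaining policy. Step 1 above therefore holds for the remaining coordinates of $u^\star$.

The matrix $\mathsf B$ is now known. So is the residual $\tilde\psi_j$ of $\psi_j$ after regression on $\omega$. We have $\mathsf b_j=\mathbb E_\mu[\tilde\psi_jY]$ and $\mathbb E_\mu(\tilde\psi_jY)^2\le1$. Medians of batch means estimate all the $\mathsf b_j$ to within $c_1\sqrt{L/n}$, and Step 3 applies unchanged.

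*(b)* Let $A=Q^\mu-V^\mu\in\mathbb R^d$ be the logger's advantage function, so that $V^\pi-V^\mu=\langle d^\pi,A\rangle$. We first show that

$$\|A\|_1\le R':=4/p^2.\tag{11}$$

A Markov logger with a floor supports every feasible trajectory, so all returns lie in $[0,1]$. Hence $X_h=V_h^\star(s_h)-V_h^\mu(s_h)$ lies in $[0,1]$, with $X_{H+1}=0$. Put $\bar\nu_h=\mathbb E_\mu[\nu^\star_{(h,s_h,a_h)}\mid s_h]$. The Bellman equations give

$$X_{h+1}=X_h-\bar\nu_h+\Delta_h,\qquad\mathbb E_\mu[\Delta_h\mid s_h]=0,\qquad\sum_h\mathbb E_\mu\bar\nu_h\le1.$$

Let primes denote an independent episode, and put $\Phi_h=\mathbb E|X_h-X_h'|$. Condition on $(s_h,s_h')$. If the states differ, Jensen's inequality shows that adding $\Delta_h-\Delta_h'$ cannot decrease the expected distance. If they agree, the distance rises from zero to a mean of at least $\mathbb E[|\Delta_h|\mid s_h]$. Every reachable state has probability at least $p$, so

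$$\Phi_{h+1}\ge\Phi_h-2\,\mathbb E\bar\nu_h+p\,\mathbb E|\Delta_h|.$$

Summing and using $\Phi_{H+1}=0$ gives $\sum_h\mathbb E|\Delta_h|\le2/p$. Also,

$$A_{(h,s_h,a_h)}=\bar\nu_h-\nu^\star_{(h,s_h,a_h)}-\mathbb E[\Delta_h\mid s_h,a_h].$$

Thus $\sum_jd^\mu_j|A_j|\le2+2/p$, which proves (11).

Under Markov logging, $A_{(h,s,a)}=\mathbb E[Y\mid s_h=s,a_h=a]-\mathbb E[Y\mid s_h=s]$. By the Chernoff and Hoeffding bounds, the empirical versions $\hat A$ and $\hat\mu$ are entrywise accurate to some $\zeta'=O(\sqrt{L/(np)})$ with probability at least $1-\delta$. On this event $A$ belongs to the polytope

$$\Big\{u:\ \|u\|_1\le R',\ \ \|u-\hat A\|_\infty\le\zeta',\ \ \sum_{h,s}\Big|\sum_a\hat\mu_h(a\mid s)u_{(h,s,a)}\Big|\le R'\zeta'\Big\}.$$

The learner maximizes $\min_u\langle x,u\rangle$ over $x\in\mathcal K$, with $u$ ranging over this polytope.

For such a $u$, put $e=A-u$ and $\bar e(h,s)=\sum_a\mu_h(a\mid s)e_{(h,s,a)}$. Then $\|e\|_2^2\le4R'\zeta'$ and $\sum_{h,s}|\bar e(h,s)|\le2R'\zeta'$. Along an episode, the terms $e-\bar e$ are martingale differences. Therefore

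$$\big(\mathbb E_\mu\langle\phi,e\rangle^2\big)^{1/2}\le2\sqrt{R'\zeta'}+2R'\zeta'.$$

The sample-size condition gives $R'\zeta'\le1$. Inequality (1) and the pessimism chain of Step 3 complete the proof. □

## D PROOF OF THEOREM 5.1

**Proof roadmap.** We define one family with an optional clock, check that it lies in the minimax class, and bound the posterior information about its tolls. A separate example gives the logarithmic term.

### D.1 The toll construction

Put

$$T=\left\lfloor\frac1{32\varepsilon}\right\rfloor,\quad k=\left\lfloor\frac C{100}\right\rfloor T,\quad m=kT,\quad M=\left\lfloor\frac1{144p}\right\rfloor,\quad\Delta=\frac1{8m},\quad L_0=\log(2mM).$$

For small enough $c_0$, we have $T\ge2$, $M\le m$ and $8L_0\le m$. Actions are pairs $(b,\ell)$ of a bit $b$ and a label $\ell\in\{\pm1,\dots,\pm M\}$.

**Environment.** There are three phases. Any remaining steps have one state and zero reward.

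1. *Clock (optional, for $D\ge2$).* Put $K=D-1$. Let $Z$ equal $0$ or $\infty$ with probability $1/3$ each, and each of $1,\dots,K$ with probability $1/(3K)$. For $h\le K+1$, the state is $s_h=\mathbf 1\{Z<h\}$, whatever the actions. This is a two-state Markov chain of transition rank $D$.
2. *Gate.* There is one state. The bit $b=0$ exits to an absorbing state, and $b=1$ enters the toll phase.
3. *Tolls.* There are $k$ blocks of $T$ steps. Each block starts in state $0$, and within a block the next state is $b$. A step is *charged* if its state is $0$ and either $b=1$ or it is the last step of its block.

Every entering trajectory is charged at least once per block.

**Rewards.** Choose signs $\theta_{h,\ell}=-\theta_{h,-\ell}$ for the toll steps, and signs $U_1,\dots,U_K$. Put $U_0=U_\infty=0$; without a clock, put $U_Z=0$. The outcome is Bernoulli with mean

$$G=\frac58+\frac{U_Z}4-\frac18\mathbf 1\{\text{exit}\}-\Delta\sum_{h\text{ charged}}(1-\theta_{h,\ell_h}).$$

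This return is additive, because $U_Z=\sum_{t=1}^KU_t(s_{t+1}-s_t)$. It lies in $[1/8,7/8]$ on every trajectory. For the action sequence $a$ from the gate onward, write

$$F_\theta(a)=\Delta\sum_{h\text{ charged}}\theta_{h,\ell_h}\in[-1/8,1/8].$$

Then $G=G_0(a)+F_\theta(a)+U_Z/4$, where $G_0$ involves no unknown signs.

**Logger.** First define a reference logger. Its labels, and all bits not specified below, are independent and uniform. Put $I=\mathbf 1\{1\le Z\le K\}$; without a clock, $I$ is an internal Bernoulli$(1/3)$ variable. If $I=0$, the logger exits. If $I=1$, it chooses one of three modes uniformly:

- *exit*;
- *frugal*: enter, choose a uniform step in each block, and play $b=0$ before that step and $b=1$ from it onward;
- *random*: enter and play uniform bits.

Let $q_0$ be the resulting law of $a$ given $I=1$. The actual logger differs only in that, when $I=1$, it draws $a$ from

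$$q_0(a)\big(1-4U_ZF_\theta(a)\big).\tag{12}$$

This is a probability law because $F_\theta$ has mean zero under $q_0$. A history-dependent logger can implement it, since transitions after the clock are deterministic. Its density with respect to the reference logger lies in $[1/2,3/2]$.

### D.2 Floor and coverage

The reference logger visits every reachable triple with probability at least $1/(72M)$. The actual logger therefore satisfies Assumption 2.

Let $\pi^\star$ follow the frugal mode, but at each charged step choose uniformly among the labels with $\theta_{h,\ell}=1$. It pays nothing and is optimal. We exhibit a representer for its occupancy under the reference logger.

The weight

$$g_0=1+I\,(8\cdot\mathbf 1_{\rm frugal}-\mathbf 1_{\rm random}-7\cdot\mathbf 1_{\rm exit})$$

preserves the clock marginals, since the three coefficients sum to zero. It changes the probabilities of the three behaviors from $(1/9,1/9,7/9)$ to $(1,0,0)$. So $g_0$ represents the frugal policy, and $\mathbb Eg_0^2<14$.

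For a toll step $h$, let $E_h$ be the event that the mode is random, $s_h=0$ and $b_h=1$. Then $\Pr(E_h)\ge1/36$. Put

$$g_1=\frac1T\sum_h\frac{\mathbf 1_{E_h}}{\Pr(E_h)}\,\theta_{h,\ell_h}.$$

Each sign $\theta_{h,\ell_h}$ is centered and independent of all states, bits and other labels. Hence $\mathbb E[g_1\phi]$ equals $\theta_{h,\ell}/(2MT)$ at the triple $(h,0,(1,\ell))$ and vanishes elsewhere. This is exactly the difference between the occupancies of $\pi^\star$ and the frugal policy.

The same independence gives $\mathbb E[g_0g_1]=0$ and $\mathbb Eg_1^2\le36m/T^2$. By (1), passing to the actual logger costs a factor of at most two. Thus

$$\mathcal C_{\rm out}(\pi^\star)\le28+72\lfloor C/100\rfloor\le C.$$

### D.3 Information in the log

Draw the $mM$ free signs of $\theta$ and the signs $U_t$ independently and uniformly. Without a clock, call all $n$ episodes *informative*. With a clock, call an episode informative if $I=1$ and another episode has the same $Z$, and reveal $U_Z$ for all such episodes.

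Their number $n'$ satisfies

$$n'=n\ \text{ without a clock},\qquad\mathbb En'\le\frac{n^2}{9K}\ \text{ with a clock}.\tag{13}$$

The other episodes carry no information about $\theta$. This is clear when $I=0$. For a stopping time seen only once, average (12) over its unrevealed sign. The law of $a$ becomes $q_0$, and the probability of $(a,Y=1)$ becomes

$$q_0(a)\,\mathbb E_U\big[(1-4UF_\theta)(G_0+F_\theta+U/4)\big]=q_0(a)G_0(a).$$

Fix a free coordinate $i=(h,|\ell|)$. In one informative episode, let $X$ be the log-likelihood ratio of $\theta$ with coordinate $i$ flipped against $\theta$ itself. The flip changes $F_\theta$ by at most $2\Delta$, and only on an event of probability at most $3/(2M)$. The tilt factor in (12) is at least $1/2$, and both outcome probabilities are at least $1/8$. Therefore

$$|X|\le32\Delta=\frac4m,\qquad\mathbb EX^2\le\frac{24}{Mm^2}.$$

We use $e^y\le1+y+y^2$ for $|y|\le1$. Since $\mathbb Ee^X=1$, we have $0\le-\mathbb EX\le\mathbb EX^2$. For $t=2L_0$ we have $t\ge1$ and $t|X|\le1$, so

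$$\mathbb Ee^{\pm tX}\le\exp(2t^2\,\mathbb EX^2).$$

Let $S_i$ be the sum of these log-ratios over the informative episodes. Given all signs and stopping times, the episodes are independent. Bounding $e^{t\max_i|S_i|}$ by the sum of the $2mM$ terms $e^{\pm tS_i}$ and applying Jensen's inequality gives

$$\mathbb E\max_i|S_i|\le\frac{L_0}t+\frac{48t\,\mathbb En'}{Mm^2}=\frac12+\frac{96L_0\,\mathbb En'}{Mm^2}.$$

Let $\mathcal F$ consist of the log and the revealed signs. Given $\mathcal F$ and all other coordinates of $\theta$, the posterior mean of $\theta_i$ has magnitude $\tanh(|S_i|/2)\le|S_i|/2$. A second use of Jensen's inequality yields

$$\mathbb E\max_i\big|\mathbb E[\theta_i\mid\mathcal F]\big|\le\frac12\qquad\text{whenever}\qquad\mathbb En'\le N_1:=\frac{Mm^2}{192L_0}.\tag{14}$$

### D.4 From information to regret

Assign to an entering trajectory the total toll at the first charged step of each block. Assign $2k\Delta\le1/8$ to an exiting trajectory. Let $J$ be the mean of this quantity under the learner's policy. Then $0\le J\le2k\Delta$ and $J\le V^\star-V^{\hat\pi}$.

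Every toll has posterior mean at least $\Delta(1-\max_i|\mathbb E[\theta_i\mid\mathcal F]|)$. Under (14) this gives $\mathbb EJ\ge k\Delta/2$, and hence

$$\Pr(J>k\Delta/4)\ge\frac{1/2-1/4}{2-1/4}=\frac17.$$

Since $k\Delta/4=1/(32T)\ge\varepsilon$, the learner fails with probability above $0.1$ on some member of the family.

By (13), success requires $n>N_1$ without a clock, and $n>3\sqrt{KN_1}$ with one. Finally, $N_1=\Omega(N_0)$ and $K\ge D/2$ when $D\ge2$. For $D\le1$, the second term of the claimed bound is absorbed by the first. This proves $\mathfrak N=\Omega(N_0+\sqrt{DN_0})$.

### D.5 The logarithmic term

Take one state, actions $x_0,\dots,x_{H-1}\in\{\pm1\}$, and Bernoulli outcomes. In the base instance, the actions are independent and uniform, and $G=1/2+x_0/16$. In instance $j\in[H-1]$, the logger changes only the law of $x_j$, and

$$\mathbb E[x_j\mid x_0]=x_0/2,\qquad G=\frac12-\frac{x_0}{16}+\frac{x_j}4.$$

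All marginals are uniform. Conditioning the logger on the optimal values of the rewarded actions gives an optimal policy with $\mathcal C_{\rm out}\le8$. For any policy, the regrets in the base instance and in instance $j$ sum to at least $1/8$. A successful learner must therefore separate the base instance from the uniform mixture of the others by total variation at least $0.8$.

The law of $(x_0,Y)$ is the same in all instances. Condition on these pairs under the base instance. The $H-1$ likelihood ratios are then independent, have mean one, and are at most $2^n$. The mixture thus has $\chi^2$-divergence at most $2^n/(H-1)$ from the base instance. Since total variation is at most $\frac12\sqrt{\chi^2}$, success requires $n\ge\log_2(H-1)$. □
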